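# A Sharp Balance Threshold for the Number of Strict Local Minima in Cheeger Cut Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bresson, Laurent, Uminsky and von Brecht classified the local minima of the ℓ₁-relaxation of the Cheeger cut problem, and observed that competing binary minima must cross one another. We determine how far this restriction can be strengthened. The smaller sides of any two strict local minima must together cover more than half of the graph. Conversely, every family of m sets with this property and with m+2 marker vertices is the set of strict local minima of some graph. We then count the strict local minima whose smaller side has at most βn of the n vertices, and find a sharp threshold at β = 1 − 1/√2 ≈ 0.293. Below the threshold their number is bounded independently of n, and we compute its exact maximum for large n. For each fixed β above the threshold and all large n, some unweighted graph has at least $2^{n^{c}}$ of them, where c = c(β) > 0. These graphs are built from a code of determinants on a Ramanujan graph.

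## 1 Introduction

A descent method for a non-convex clustering energy may return a different partition from each basin of attraction, so it matters how many basins there can be. Let $V$ be the vertex set of a connected graph with $n$ vertices and symmetric weights $w_{i,j}\ge 0$. The Cheeger cut problem asks for the minimum of

$$\mathcal C(S)=\frac{\mathrm{Cut}(S)}{\min(|S|,|S^c|)},\qquad \mathrm{Cut}(S)=\sum_{i\in S,\,j\notin S}w_{i,j}, \tag{1}$$

over $\emptyset\ne S\subsetneq V$. Its exact $\ell_1$-relaxation [16, 9] minimizes

$$E(f)=\frac{T(f)}{B(f)}=\frac{\frac12\sum_{i,j}w_{i,j}|f_i-f_j|}{\sum_i|f_i-\mathrm{med}(f)|} \tag{2}$$

over non-constant $f:V\to\mathbb R$. A local minimum of $E$ is *strict* if it is strict modulo shifts and positive scalings. Such a minimum takes two values, and we identify it with its cut $\{S,S^c\}$.

Bresson, Laurent, Uminsky and von Brecht [3] proved local convergence of steepest descent and of the inverse power method for (2). They also described the local minima of (2) in terms of cuts. Their description implies that two strict local minima always cross. This condition says little about how many there can be, since all sets of size $\lfloor\beta n\rfloor\le n/2$ through a fixed vertex cross pairwise. For perfectly balanced cuts the number really can be exponential: every bisection of a complete graph is a strict local minimum.

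We show that imbalance changes the picture, and we locate the point at which it does. Let $\mathcal N(n,\beta)$ be the maximum, over connected weighted graphs on $n$ vertices, of the number of strict local minima whose smaller side has at most $\beta n$ vertices. Put

$$\beta_*=1-\frac1{\sqrt2},\qquad \beta_1=0,\qquad \beta_m=1-\min_{j\in\{1,\dots,m-1\}}\left(\frac{m-1}{4j}+\frac{j+1}{2m}\right)\quad(m\ge2). \tag{3}$$

For $0<\beta<\beta_*$ let $M(\beta)=\max\{m:\beta_m<\beta\}$.

**Theorem 1** (Balance Threshold)**.** *Fix $0<\beta\le 1/2$.*

1. *If $\beta<\beta_*$ then $\mathcal N(n,\beta)\le M(\beta)$ for all $n$, with equality for all large $n$. Moreover, $M(\beta)=\frac{\beta_*}{2(\beta_*-\beta)}+O(1)$ as $\beta\uparrow\beta_*$.*
2. *If $\beta=\beta_*$ then $\mathcal N(n,\beta)\to\infty$, but $\mathcal N(n,\beta)\le n+1$.*
3. *If $\beta>\beta_*$ then there is $c=c(\beta)>0$ such that $\mathcal N(n,\beta)\ge 2^{n^c}$ for all large $n$.*

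*All three statements remain true if only unweighted simple graphs are allowed.*

For instance, $M(\beta)$ equals $1$ on $(0,1/4]$, $4$ on $(1/4,4/15]$ and $5$ on $(4/15,13/48]$. The number of strict local minima that cut off at most 29% of the vertices is bounded by an absolute constant. At 30% it can be stretched exponential in $n$.

The first statement rests on the following result, which sharpens the crossing condition of [3] and shows that the sharpened condition is essentially the only one.

**Theorem 2** (Realizable Families)**.** *Let $S_1,\dots,S_m\subset V$ define distinct cuts, with $|S_i|\le n/2$.*

1. *If they are strict local minima, then $|S_i\cup S_j|>n/2$ for all $i\ne j$.*
2. *Suppose that $|S_i\cup S_j|>n/2$ for all $i\neq j$. Suppose also that there are distinct marker vertices $o,r,z_1,\dots,z_m$ such that $o$ lies in none of the sets, $r$ lies in all of them, and $z_i$ lies in $S_i$ only. Then some connected graph on $V$ with integer weights has exactly $S_1,\dots,S_m$ as its strict local minima, and all of them are global minima.*

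We know of no earlier count of the local minima of (2) as a function of balance. The closest work is [3], together with the study of the cell structure and critical values of the 1-Laplacian by Chang, Shao and Zhang [4]. Minimum and near-minimum cuts without a balance term have been counted extensively [7, 5], and our use of uncrossing comes from that subject. Dandi, Gamarnik and Zdeborová [6] study cuts of random graphs that are stable under single-vertex moves. A local minimum of (2) must withstand the addition or removal of *any* set of vertices, which is what makes large unbalanced families hard to construct.

Section 2 proves the upper bounds. Section 3 develops a way to prescribe the low-energy cuts of a graph, and uses it to finish Theorem 2 and the first two statements of Theorem 1. Section 4 contains the construction above the threshold. Appendix A removes the weights.

## 2 Properties of Strict Local Minima

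### 2.1 Combinatorial Description

Call two sets *nested* if one contains the other. The first lemma is the strict form of [3, Theorem 4 and Remark 1]. We include a proof for completeness.

**Lemma 1** (Strict Local Minima)**.** *Up to shifts and positive scalings, the strict local minima of $E$ are the indicator functions $\chi_S$ such that $\mathcal C(U)>\mathcal C(S)$ for every $U\notin\{\emptyset,S,V\}$ nested with $S$.*

*Proof.* Write $U_t=\{f>t\}$. The coarea formulas

$$T(f)=\int\mathrm{Cut}(U_t)\,dt,\qquad B(f)=\int\min(|U_t|,|U_t^c|)\,dt \tag{4}$$

show that $E(f)$ is an average, with positive weights, of $\mathcal C$ over the nontrivial superlevel sets of $f$.

Suppose $f$ takes at least three values, and vary one gap between consecutive values while fixing the other gaps. The energy is a linear fractional function of this gap, hence monotone, so $f$ is not a strict local minimum.

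Every superlevel set of a function near $\chi_S$ is nested with $S$, so the stated condition is sufficient. The functions $\chi_S+\epsilon\chi_U$ show that it is necessary. □

**Remark 1** (Attraction). Each strict local minimum attracts a neighborhood of initial data under both algorithms of [3]. By [3, Theorem 1], it suffices to check that it is an isolated critical point. At a critical point $f$ there is a mean-zero $v\in\partial B(f)$ with $E(f)v\in\partial T(f)$. Hence $\min(|U|,|U^c|)\ge\langle v,\chi_U\rangle$ and $\mathrm{Cut}(U)\ge E(f)\langle v,\chi_U\rangle$ for all $U$. By (4), both are equalities on the superlevel sets of $f$. Thus every critical value is one of the finitely many values of $\mathcal C$ (compare [4, Theorem 4]). Points close to a strict local minimum have slightly larger energy, so they are not critical.

**Remark 2** (Generic Weights). For almost every choice of positive weights on a connected graph, distinct cuts have distinct energies. Every local minimum is then strict, by [3, Theorem 4]. Also, by Lemma 1, strict local minima survive small changes of the weights. In the weighted setting, the minima in statement 3 of Theorem 1 may therefore be taken to have distinct energies, so that at most one of them is global.

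### 2.2 Uncrossing and Counting

*Proof of Theorem 2, statement 1.* Let $S,U$ be strict local minima with $|S\cup U|\le n/2$, and assume that $\lambda=\mathcal C(S)\ge\mathcal C(U)$. Both $S\cup U$ and $S\cap U$ are nested with $S$. Lemma 1 and submodularity give

$$\lambda(|S|+|U|)\le \mathrm{Cut}(S\cup U)+\mathrm{Cut}(S\cap U)\le\mathrm{Cut}(S)+\mathrm{Cut}(U)\le\lambda(|S|+|U|).$$

Equality holds throughout. By strictness, $S\cup U=S$ and $S\cap U\in\{\emptyset,S\}$. Since $U\ne\emptyset$, this forces $U=S$. □

The next count is the double counting behind the Johnson bound for codes [10].

**Lemma 2** (Counting)**.** *Let $m\geq2$. Suppose that $|S_i|\le\beta n$ for $1\le i\le m$ and $|S_i\cup S_{i'}|>n/2$ for $i\ne i'$. Then $\beta>\beta_m$. If $\beta\le\beta_*$, then also $m\le n+1$.*

*Proof.* Let $d$ be the number of sets that miss a uniformly random vertex. Then $\mathbb E\,d\ge m(1-\beta)$ and $\mathbb E\,d(d-1)<m(m-1)/2$. For every integer $j\geq1$ we have $(d-j)(d-j-1)\ge0$, that is,

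$$2jd\le d(d-1)+j(j+1). \tag{5}$$

Taking expectations yields $1-\beta<\frac{m-1}{4j}+\frac{j+1}{2m}$, so $\beta>\beta_m$.

If $\beta\le\beta_*$, then any two of the vectors $\chi_{S_i^c}-\mathbf 1/\sqrt2$ have inner product less than $n/2-n+n/2=0$. At most $n+1$ vectors in $\mathbb R^n$ have pairwise negative inner products. □

Over real $j>0$, the expression in (3) is smallest at $j_*=\sqrt{m(m-1)/2}\in[1,m-1]$, where it equals $j_*/m+1/(2m)$. Its value at any other $j$ is larger by $(j-j_*)^2/(2mj)$. Rounding $j_*$ therefore gives

$$\beta_m=\beta_*-\frac{\beta_*}{2m}+O(m^{-2}). \tag{6}$$

This proves that $M(\beta)$ is finite and has the stated asymptotics. Lemma 2 and statement 1 of Theorem 2 now give both upper bounds in Theorem 1.

## 3 Prescribing the Energy Landscape

### 3.1 Perturbed Stars

In an unweighted star, every set of at most $n/2$ leaves has the same energy. We break this tie with a variant of Picard's reduction from closure problems to minimum cuts [15].

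**Definition 1** (Low Sets)**.** *Fix a hub $o\in V$ and put $W=V\setminus\{o\}$. Suppose we are given a simple directed graph on $W$ and integer charges $a(v)$, $v\in W$, not all zero. A set $U\subset W$ is **low** if no arc leaves $U$, $|U|\le n/2$, and $a(U):=\sum_{v\in U}a(v)<0$.*

**Lemma 3** (Perturbed Star)**.** *Let $P=\sum_v|a(v)|$ and $L=2nP$. There is a connected graph on $V$, with integer weights at most $3nP$, that has the following properties.*

1. *A low set $U$ has $\mathcal C(U)=L+2a(U)/|U|<L$. Every other nonempty $U\subset W$ has $\mathcal C(U)\ge L$.*
2. *Suppose that all low sets share a vertex. Let $S$ be a low set such that every low set $U$ nested with $S$ satisfies $U\supseteq S$ and $a(U)=a(S)$. Then $S$ is a strict local minimum.*

*Proof.* For each arc $u\to v$, add weight $P$ to the undirected edge $uv$. Join $o$ to each $v\in W$ with weight

$$L+2a(v)+P\big(\mathrm{outdeg}(v)-\mathrm{indeg}(v)\big)\in[nP,3nP].$$

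Let $U\subset W$, and let $\mathrm{out}(U)$ be the number of arcs leaving $U$. Summing the identity

$$|\chi_U(u)-\chi_U(v)|=2\chi_U(u)(1-\chi_U(v))-\chi_U(u)+\chi_U(v)$$

over the arcs and adding the hub edges gives

$$\mathrm{Cut}(U)=L|U|+2a(U)+2P\,\mathrm{out}(U).$$

Since $a(U)\ge-P$, this proves statement 1 when $|U|\le n/2$. When $|U|>n/2$ it gives $\mathrm{Cut}(U)\ge L(|U^c|+1)-2P\ge L|U^c|$, as required.

For statement 2, take a nontrivial set other than $S$ that is nested with $S$, and let $U$ be the side of its cut that avoids $o$. Then $U\neq S$, and $U$ is either nested with $S$ or disjoint from $S$. If $U$ is not low, then $\mathcal C(U)\ge L>\mathcal C(S)$. If $U$ is low, then it meets $S$, so $U\supsetneq S$ and $a(U)=a(S)<0$. Again $\mathcal C(U)>\mathcal C(S)$, and Lemma 1 applies. □

### 3.2 The Exact Count Below the Threshold

*Proof of Theorem 2, statement 2.* Use $o$ as the hub. Draw an arc from $z_i$ to every other vertex of $S_i$. Set $a(z_i)=-|S_i|$, and give all other vertices charge zero.

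Each $S_i$ is low. Any low set $U$ contains some $z_i$, hence contains $S_i$ and $r$. It contains no other $z_j$, because $|S_i\cup S_j|>n/2$. Thus $\mathcal C(U)=L-2|S_i|/|U|\geq L-2$. By Lemma 3, every $S_i$ is a strict local minimum and a global minimum.

Now let $U\subset W$ be any strict local minimum. We have $\mathcal C(\{r\})=L$, and $U\ne\{r\}$ because $\{r\}\subset S_1$. One of $\{r\}$ and $V\setminus\{r\}$ is nested with $U$, so $\mathcal C(U)<L$. Hence $U$ is low and contains some $S_i$. Since $\mathcal C(S_i)\le\mathcal C(U)$, strictness gives $U=S_i$. □

*Proof of the lower bounds in Theorem 1, statements 1 and 2.* We show that $\beta_m<\beta\le1/2$ implies $\mathcal N(n,\beta)\ge m$ for large $n$. This gives statement 1 directly, and statement 2 by (6). For $m=1$, apply Theorem 2 to $S_1=\{r,z_1\}$.

For $m\ge2$, choose $1\le j\le m-1$ with $j(j-1)\le m(m-1)/2\le j(j+1)$. Choose a random $d\in\{j,j+1\}$ with $\mathbb E\,d(d-1)=m(m-1)/2$, and let $I$ be a uniformly random $d$-subset of $\{1,\dots,m\}$. Since (5) is an equality for such $d$,

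$$\Pr[i\in I]=\frac{m-1}{4j}+\frac{j+1}{2m}\ge1-\beta_m,\qquad \Pr[i,i'\in I]=\frac12\quad(i\ne i').$$

Fix $0<\eta<\beta-\beta_m$, and replace $I$ by $\emptyset$ with probability $\eta$.

Reserve $m+2$ marker vertices. For every other vertex $v$, draw an independent copy $I_v$ of $I$ and put $v$ in $S_i$ exactly when $i\notin I_v$. By the law of large numbers, $|S_i|/n$ tends in probability to a limit at most $\beta_m+\eta<\beta$, while $|S_i\cup S_{i'}|/n$ tends to $(1+\eta)/2$. For large $n$, some outcome therefore satisfies the hypotheses of Theorem 2. □

## 4 Energy Landscape Above the Threshold

Theorem 2 spends one vertex $z_i$ on each minimum, so it cannot produce more than $n$ of them. To go further, the minima must share the vertices of negative charge. These shared vertices will be the edges of a hypergraph.

### 4.1 Isolated Sets

A hypergraph $(X,\mathcal L)$ is a finite set $X$ with a list $\mathcal L$ of nonempty subsets, possibly repeated. Its *size* is $|X|+|\mathcal L|$. Let $e(U)$ be the number of hyperedges contained in $U\subset X$.

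**Definition 2** (Isolated Sets)**.** *Let $\kappa>1$. A set $S\subset X$ with $e(S)>0$ is **$\kappa$-isolated** if*

$$\frac{e(U)}{|U|}<\frac{e(S)}{|S|}$$

*for every nonempty $U\ne S$ that is nested with $S$ and has $|U|\le\kappa|S|$. A family of sets is **uniform** if its members have the same values of $|S|$ and of $e(S)$.*

**Proposition 1** (Transfer to Graphs)**.** *Let $0<\beta\le1/2$ and $\kappa>1$ satisfy $(1-\beta)^\kappa<1/2$. There is a constant $C_0$ with the following property. Suppose a hypergraph of size $H$ has a uniform family of $m$ sets that are $\kappa$-isolated, and let $n\ge C_0H$. Then some connected graph on $n$ vertices, with integer weights at most $3n^4$, has at least $m$ strict local minima of size at most $\beta n$.*

**Proposition 2** (Many Isolated Sets)**.** *For every $1<\kappa<2$ there is an integer $b>3$ such that, for all large $k$, some hypergraph of size at most $2b^{6k+4}$ has a uniform family of $2^{4^k}$ sets that are $\kappa$-isolated.*

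*Proof of Theorem 1, statement 3.* The inequality $\beta>\beta_*$ says that $(1-\beta)^2<1/2$, so $(1-\beta)^\kappa<1/2$ for some $\kappa\in(1,2)$. Apply the two propositions with the largest $k$ such that $2C_0b^{6k+4}\le n$. For any fixed $c<\log 4/(6\log b)$ we have $4^k\ge n^c$ once $n$ is large. □

### 4.2 Proof of Proposition 1

An isolated set may occupy a tiny fraction of $X$. We attach a Bloom filter [2], which turns the bound $n/2$ in the Cheeger problem into the bound $\kappa|S|$ in Definition 2.

Let $s$ and $e_0$ be the common values of $|S|$ and $e(S)$. Choose $\beta'<\beta$ and $\tau>0$ such that

$$\beta'+2\tau\le\beta,\qquad (1-\tau)\big(1-(1-\beta')^\kappa-\tau\big)>1/2.$$

Let $V$ be the disjoint union of $X$, $\mathcal L$, $\{o,r\}$ and a set $Y$ that brings the total to $n$. If $C_0$ is large, then $|Y|\ge(1-\tau)n$.

Draw each arc from $X$ to $Y$ independently with probability $1-(1-\beta')^{1/s}$. Let $\Gamma(U)\subset Y$ be the set of out-neighbors of $U\subset X$. By Hoeffding's inequality, the estimate

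$$\left|\frac{|\Gamma(U)|}{|Y|}-\Big(1-(1-\beta')^{|U|/s}\Big)\right|\le\tau\qquad\text{for all }U\subset X$$

fails with probability at most $2^{|X|+1}\exp(-2\tau^2|Y|)$. This is less than one if $C_0$ is large. Fix an outcome for which the estimate holds. Then

$$|U|=s\ \Rightarrow\ |\Gamma(U)|\le(\beta-\tau)n,\qquad\quad |U|>\kappa s\ \Rightarrow\ |\Gamma(U)|>n/2. \tag{7}$$

Add arcs from each hyperedge to its elements and to $r$. Give each element of $X$ the charge $e_0|X|-1\geq0$, each hyperedge the charge $-s|X|$, and all other vertices charge zero. Take the graph of Lemma 3 with hub $o$. Since $P\le n^3$, its weights are at most $3n^4$.

For $S$ in the family, put

$$\widehat S=S\cup\{\ell\in\mathcal L:\ell\subset S\}\cup\Gamma(S)\cup\{r\}.$$

No arc leaves $\widehat S$, its charge is $-s$, and $|\widehat S|\le\beta n$ by (7). So $\widehat S$ is low.

Let $Z$ be any low set and put $U=Z\cap X$. Since $a(Z)<0$, the set $Z$ contains a hyperedge. Hence $r\in Z$ and $U\ne\emptyset$. Moreover,

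$$0>a(Z)=|X|\big(e_0|U|-s|Z\cap\mathcal L|\big)-|U|.$$

The term in parentheses is an integer and $|U|\le|X|$, so that term is at most zero. Every hyperedge in $Z$ is contained in $U$, and therefore

$$e_0|U|\le s|Z\cap\mathcal L|\le s\,e(U). \tag{8}$$

Also $\Gamma(U)\subset Z$, so $|U|\le\kappa s$ by (7).

If $Z$ is nested with $\widehat S$, then $U$ is nested with $S$, and (8) forces $U=S$ because $S$ is $\kappa$-isolated. Then (8) shows that $Z$ contains all $e_0$ hyperedges inside $S$. Thus $Z\supseteq\widehat S$ and $a(Z)=-s$. By Lemma 3, $\widehat S$ is a strict local minimum. Distinct sets $S$ give distinct cuts, since no $\widehat S$ contains $o$. □

### 4.3 A Code on a Ramanujan Graph

The isolated sets will come from the words of a Tanner code [17] whose local code has dimension two. Such a code has far more constraints than coordinates, so its words must be exhibited directly. Golowich [8] relates codes with short expanding checks to abelian Cayley high-dimensional expanders; see [12] for recent constructions of these, and [11] for algebraic Tanner codes with growing locality. The determinants used below were suggested by the theta functions of rank-two vector bundles [1] and their behavior along Hecke curves [14]. The proof uses none of that theory.

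Let $Q$ be a power of two, $b=Q^2$ and $k\geq 1$. Consider the fields $F=\mathbb F_b\subset K=\mathbb F_{b^{2k}}$, a generator $\theta$ of $K^*$, and the group $G=SL_2(K)$. Square roots exist and are unique in $K$. For $\xi\in F^*$ define the involution

$$\gamma_\xi=(1+\theta)^{-1/2}\begin{pmatrix}1&\xi\\ \theta/\xi&1\end{pmatrix}\in G.$$

We use one published result about these matrices.

**Theorem 3** (Morgenstern [13, Theorem 5.13])**.** *The Cayley graph of $G$ with the $Q+1$ generators $\{\gamma_\xi:\xi^{Q+1}=1\}$ is connected and non-bipartite. Its adjacency eigenvalues other than $Q+1$ have absolute value at most $2\sqrt Q$.*

Morgenstern's theorem requires $\theta$ to have even degree over $\mathbb F_Q$, and here that degree is $4k$. He writes $\xi$ in a basis of $F$ over $\mathbb F_Q$, and the lower left entry as $\xi^Q\theta$. In characteristic two, $PSL_2=SL_2$.

For $h:G\to\mathbb R$, let $Ah(x)$ be the average of $h(\gamma_\xi x)$ over all $\xi\in F^*$. Conjugation by $\mathrm{diag}(\zeta,1)$, for $\zeta\in F^*$, is an automorphism of $G$ that sends $\gamma_\xi$ to $\gamma_{\zeta\xi}$. So $A$ is an average of normalized adjacency operators of copies of Morgenstern's graph. Its norm on mean-zero functions is therefore at most $2/\sqrt Q$, which gives

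$$\mathbb E\,(Ah)^2\le(\mathbb E\,h)^2+\frac4Q\mathrm{Var}(h). \tag{9}$$

**Definition 3** (The Code)**.** *Let $\Psi$ be the $F$-vector space of functions $\psi:G\to F$ such that for each $x\in G$ there are $\alpha_x,\alpha_x'\in F$ with*

$$\psi(\gamma_\xi x)=\alpha_x+\alpha'_x/\xi\qquad\text{for all }\xi\in F^*. \tag{10}$$

**Lemma 4** (Dimension)**.** $\dim_F\Psi\ge4^k$.

*Proof.* Condition (10) is a system of linear equations on the values of $\psi$, with coefficients in $F$. The dimension of its solution space is unchanged by field extension. It therefore suffices to find $4^k$ solutions $G\to K$ that are linearly independent over $K$.

Fix $\iota=(\iota_0,\dots,\iota_{2k-1})\in\{1,2\}^{2k}$. For a $2\times2$ matrix $x$ over $K$, define vectors $y_0,\dots,y_{2k}\in K^{2k}$ by

$$(y_{2j})_i=(\theta^jx_{1,\iota_i})^{b^i},\qquad (y_{2j+1})_i=(\theta^jx_{2,\iota_i})^{b^i},\qquad 0\le i<2k.$$

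Put

$$\psi_\iota(x)=\det(y_0,\dots,y_{2k-1}).$$

This is a homogeneous polynomial in the entries of $x$, of degree $D=1+b+\dots+b^{2k-1}$.

*(1.) Each $\psi_\iota$ satisfies (10).* The maps $z\mapsto z^{b^i}$ are $F$-linear. So multiplying $x$ on the left by $(1+\theta)^{1/2}\gamma_\xi$ replaces $y_l$ by $y_l+\xi^{(-1)^l}y_{l+1}$ for $0\le l<2k$.

Expand the new determinant by multilinearity. A term vanishes if column $l$ and column $l+1$ both select $y_{l+1}$. In each remaining term there is an index $j\in\{0,\dots,2k\}$ such that column $l$ selects $y_l$ for $l<j$ and $y_{l+1}$ for $l\ge j$. Hence

$$\psi_\iota(\gamma_\xi x)=(1+\theta)^{-D/2}\sum_{j=0}^{2k}\Big(\prod_{l=j}^{2k-1}\xi^{(-1)^l}\Big)\det(y_0,\dots,y_{j-1},y_{j+1},\dots,y_{2k}).$$

The product equals $1$ for even $j$ and $1/\xi$ for odd $j$. This proves (10).

*(2.) No $\psi_\iota$ vanishes identically on $G$.* Laplace expansion along the even columns gives

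$$\psi_\iota(x)=\sum_{|I|=k}\Delta_I\,\Delta_{I^c}\prod_{i\in I}x_{1,\iota_i}^{b^i}\prod_{i\notin I}x_{2,\iota_i}^{b^i},$$

where $I\subset\{0,\dots,2k-1\}$ and $\Delta_I$ is the Vandermonde determinant of $(\theta^{b^i})_{i\in I}$. The $2k$ conjugates $\theta^{b^i}$ are distinct, so every coefficient is nonzero. The monomials are distinct, since $I$ can be read from the base-$b$ digits of the exponents.

Thus $\psi_\iota(x)\det x$ is a nonzero polynomial of degree $D+2<|K|$, and it is nonzero at some matrix $x$ over $K$. By homogeneity, $\psi_\iota$ is nonzero at $(\det x)^{-1/2}x\in G$.

*(3.) The $\psi_\iota$ are independent.* Multiplying $x$ on the right by $\mathrm{diag}(\theta,\theta^{-1})$ multiplies $\psi_\iota(x)$ by $\theta^{\sum_i\pm b^i}$, with the plus sign exactly when $\iota_i=1$. The $4^k$ exponents are distinct integers, and any two differ by at most $2D<|K^*|$. So the $\psi_\iota$ are eigenvectors of a single linear operator with distinct eigenvalues. □

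The next lemma is the standard passage from expansion to distance; compare [8, Proposition 22].

**Lemma 5** (Few Zeros)**.** *If $Q\ge8$, then a nonzero $\psi\in\Psi$ vanishes on at most a fraction $2/(b-1)$ of $G$.*

*Proof.* Let $h$ be the indicator function of the zero set, and let $z=\mathbb E\,h<1$. By (10), $Ah$ takes values in $\{0,\frac1{b-1},1\}$. Hence $Ah\,(1-Ah)\le(1-Ah)/(b-1)$. Averaging and using (9) gives

$$\Big(1-\frac4Q\Big)z(1-z)\le\frac{1-z}{b-1},$$

and the claim follows. □

### 4.4 Proof of Proposition 2

Put $\epsilon=(2-\kappa)/10<1/10$. Choose a power of two $q\geq4$ so large that

$$\frac q{q-2}(1-8\epsilon)<1-\epsilon. \tag{11}$$

Let $Q$ be a large power of $q$, to be fixed in Lemma 6, and let $\mathrm{Tr}:F\to\mathbb F_q$ be the trace.

The vertex set of the hypergraph is $X=G\times F^*$. For $x\in G$ and $u=(u_1,u_2)\in(F^*)^2$, write

$$p_x(u)=(\gamma_{u_1/u_2}\,x,\ u_1)\in X.$$

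Call a triple $\ell=(x,u,v)\in G\times F^2\times F^2$ a *line* if $(1-t)u+tv\in(F^*)^2$ for every $t\in\mathbb F_q$. Its *entries* are the points $\ell_t=p_x((1-t)u+tv)$, which need not be distinct. The list $\mathcal L$ has one hyperedge for each line, consisting of its entries. Since $|G|\le b^{6k}$, we have $|X|\le b^{6k+1}$ and $|\mathcal L|\le b^{6k+4}$.

For nonzero $\psi\in\Psi$ define

$$S_\psi=\{(g,\omega)\in X:\ \mathrm{Tr}(\omega\,\psi(g))=1\}.$$

An $\mathbb F_q$-linear functional is determined by the set on which it equals one, and the trace form is nondegenerate. So distinct $\psi$ give distinct sets $S_\psi$. Write $\mu(U)=|U|/|X|$.

**Lemma 6** (Statistics of a Random Line)**.** *If $Q$ is large enough in terms of $q$ and $\epsilon$, then the following hold for every $k$, every $S=S_\psi$ and a uniformly random line $\ell$.*

1. *Each $\ell_t$ is uniform on $X$. For $t\ne t'$ and $R\subset X$, we have $\Pr[\ell_t,\ell_{t'}\in R]\le\mu(R)\big(\mu(R)+\epsilon/q\big)$.*
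2. *$|\mu(S)-1/q|\le\epsilon/q$.*
3. *For all $t$ and all $p\in S$, we have $\big|\Pr[\ell\subset S\mid\ell_t=p]-1/q\big|\le\epsilon/q$.*
4. *If $\ell\not\subset S$, then $\ell_t\in S$ for at most one $t$.*

*Proof.* For $t\ne t'$, replacing $(u,v)$ by $((1-t)u+tv,\ (1-t')u+t'v)$ is a bijection on lines that only reorders their entries. We may therefore take $t=0$ and $t'=1$ in statements 1 and 3.

Given $x$ and $u\in(F^*)^2$, the triple $(x,u,v)$ is a line exactly when each coordinate of $v$ avoids $q-1$ specified values, one of which is zero. The admissible $v$ thus form a fraction $1-\delta$ of $F^2$, where

$$\delta=1-\Big(1-\frac{q-1}b\Big)^2\le \frac{2q}b.$$

This fraction does not depend on $(x,u)$. So $(x,u)$ is uniform on $G\times(F^*)^2$, and $\ell_0$ is uniform on $X$.

*(1.)* Let $h(g)$ be the fraction of $\omega\in F^*$ with $(g,\omega)\in R$. Then $\mathbb E\,h=\mu(R)$ and $\mathrm{Var}(h)\le\mu(R)$. For uniform $u\in(F^*)^2$, the elements $u_1/u_2$ and $u_1$ are independent and uniform, so $\Pr_u[p_x(u)\in R]=Ah(x)$. A random line is a uniform element of $G\times(F^*)^2\times(F^*)^2$ conditioned on an event of probability at least $1-\delta$. By (9),

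$$\Pr[\ell_0,\ell_1\in R]\le\frac{\mathbb E\,(Ah)^2}{1-\delta}\le\mu(R)\,\frac{\mu(R)+4/Q}{1-\delta}.$$

This gives the claim for large $Q$.

*(2.)* If $\psi$ vanishes on a fraction $z$ of $G$, then $\mu(S)=(1-z)\frac{b/q}{b-1}$. Apply Lemma 5.

*(3.) and (4.)* By (10), $p_x(u)\in S$ if and only if $\Lambda_x(u)=1$, where

$$\Lambda_x(u)=\mathrm{Tr}(\alpha_xu_1+\alpha'_xu_2)$$

is an $\mathbb F_q$-linear functional on $F^2$. The function $t\mapsto\Lambda_x((1-t)u+tv)$ is affine, which proves statement 4.

Now condition on any $(x,u)$ with $p_x(u)=p\in S$. Then $\Lambda_x\ne0$, and $\ell\subset S$ exactly when $\Lambda_x(v)=1$. This event has probability $1/q$ for uniform $v\in F^2$. Conditioning $v$ to be admissible changes the probability by at most $\delta$, which proves statement 3 for large $Q$. □

Fix such a $Q$. We show that every $S=S_\psi$ is $\kappa$-isolated. Put $\pi(U)=\Pr[\ell\subset U]=e(U)/|\mathcal L|$ and $\rho=\pi(S)/\mu(S)$. Statements 1 and 3 of Lemma 6 give

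$$(1-\epsilon)/q\le\rho\le(1+\epsilon)/q.$$

In particular $e(S)>0$. We must prove that $\pi(U)<\rho\,\mu(U)$ for each $U$ in Definition 2. There are three cases.

*Small subsets.* Suppose $U\subsetneq S$ and $0<\mu(U)\le 3/(4q)$. Statement 1 gives

$$\frac{\pi(U)}{\mu(U)}\le\frac{3/4+\epsilon}q<\rho.$$

*Large subsets.* Suppose $U\subsetneq S$ and $\mu(U)>3/(4q)$. By statement 2, the set $R=S\setminus U$ has $0<\mu(R)\le(1/4+\epsilon)/q$. A line inside $S$ is lost whenever $\ell_0$ or $\ell_1$ lies in $R$. Inclusion–exclusion and statements 1 and 3 yield

$$\pi(S)-\pi(U)\ \ge\ 2\mu(R)\frac{1-\epsilon}q-\mu(R)\frac{1/4+2\epsilon}q\ =\ \mu(R)\frac{7/4-4\epsilon}q\ >\ \rho\,\mu(R).$$

Hence $\pi(U)<\rho\,\mu(U)$.

*Supersets.* Suppose $U\supsetneq S$ and $|U|\le\kappa|S|$. The set $R=U\setminus S$ has $0<\mu(R)\le(\kappa-1+\epsilon)/q=(1-9\epsilon)/q$. By statement 4, a line contained in $U$ but not in $S$ has $\ell_t\in R$ for at least $q-1$ values of $t$. For such a line, at least a fraction $(q-2)/q$ of the ordered pairs $t\ne t'$ have both entries in $R$. Statement 1 and (11) give

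$$\pi(U)-\pi(S)\ \le\ \frac q{q-2}\,\mu(R)\,\frac{1-8\epsilon}q\ <\ \rho\,\mu(R).$$

Again $\pi(U)<\rho\,\mu(U)$.

By Lemma 4, we have found at least $b^{4^k}-1$ sets that are $\kappa$-isolated. The pair $(|S|,e(S))$ takes at most $|X||\mathcal L|\le b^{12k+5}$ values on them. For large $k$, some value is taken at least $2^{4^k}$ times, and the corresponding sets form the required uniform family. □

**Remark 3** (Scope). Theorem 1 locates the threshold exactly, but it does not determine the growth rate above it. Our exponent $c(\beta)$ is small, and we do not know whether $\mathcal N(n,\beta)=2^{\Omega(n)}$ for any fixed $\beta<1/2$. The upper bounds apply to every connected graph. The lower bounds are worst-case constructions and make no claim about nearest neighbor graphs of data.

## A Removing the Weights

**Lemma 7** (Blow-up)**.** *Consider a connected graph on $n\geq2$ vertices with integer weights of total $\Omega$. Let $N$ satisfy $t:=\lfloor N/n\rfloor>n^2\Omega$. Then there is a connected unweighted simple graph on $N$ vertices in which each strict local minimum $S$ of the original graph gives a distinct strict local minimum $\widetilde S$, with*

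$$\frac{|\widetilde S|}N\le\Big(1+\frac1t\Big)\frac{|S|}n.$$

*Proof.* Replace each vertex by a clique on $t$ or $t+1$ vertices, so that there are $N$ vertices in all. Join cliques $i$ and $j$ by any $w_{i,j}\le t^2$ distinct edges. For $U\subset V$, let $\widetilde U$ be the union of the corresponding cliques. The size bound is immediate, and

$$\frac{\mathcal C(U)}{t+1}\le\mathcal C(\widetilde U)\le\frac{\mathcal C(U)}t.$$

Let $U\notin\{\emptyset,S,V\}$ be nested with $S$. Since the weights are integers,

$$\mathcal C(U)\ge\mathcal C(S)+n^{-2}>(1+1/t)\,\mathcal C(S),$$

so $\mathcal C(\widetilde U)>\mathcal C(\widetilde S)$. A set that splits a clique cuts at least $t-1$ edges, so its energy is at least

$$\frac{2(t-1)}{n(t+1)}\ge\frac1n>\frac\Omega t\ge\mathcal C(\widetilde S).$$

By Lemma 1, $\widetilde S$ is a strict local minimum. □

It remains to prove the last sentence of Theorem 1. The upper bounds hold for unweighted graphs as a special case.

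For the lower bounds in statements 1 and 2, let $\beta_m<\beta'<\beta$. Fix one graph from Section 3.2 with $m$ strict local minima of relative size at most $\beta'$, and apply Lemma 7 for all large $N$.

For statement 3, let $\beta_*<\beta'<\beta$ and take the graph of Section 4 for $\beta'$ on $n=\lfloor N^{1/10}\rfloor$ vertices. Its total weight is at most $2n^6$, while $t\ge n^9$. Lemma 7 therefore applies for large $N$, and gives the claim with $c/11$ in place of $c$. □

## References

[1] A. Beauville. Fibrés de rang 2 sur une courbe, fibré déterminant et fonctions thêta. *Bulletin de la Société Mathématique de France*, 116:431–448, 1988.

[2] B. H. Bloom. Space/Time Trade-offs in Hash Coding with Allowable Errors. *Communications of the ACM*, 13(7):422–426, 1970.

[3] X. Bresson, T. Laurent, D. Uminsky, and J. H. von Brecht. Convergence and Energy Landscape for Cheeger Cut Clustering. In *Advances in Neural Information Processing Systems*, pages 1385–1393, 2012. Numbering refers to the version with full proofs.

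[4] K. C. Chang, S. Shao, and D. Zhang. The 1-Laplacian Cheeger Cut: Theory and Algorithms. arXiv:1603.01687, 2016.

[5] Y. Cong and C. Xu. Sharp Bounds on the Number of Small Cuts. arXiv:2609.10255, 2026.

[6] Y. Dandi, D. Gamarnik, and L. Zdeborová. Maximally-stable Local Optima in Random Graphs and Spin Glasses: Phase Transitions and Universality. arXiv:2305.03591, 2023.

[7] E. A. Dinitz, A. V. Karzanov, and M. V. Lomonosov. On the Structure of a Family of Minimal Weighted Cuts in a Graph. In *Studies in Discrete Optimization*, pages 290–306. Nauka, 1976.

[8] L. Golowich. From Grassmannian to Simplicial High-Dimensional Expanders. arXiv:2305.02512, 2023.

[9] M. Hein and T. Bühler. An Inverse Power Method for Nonlinear Eigenproblems with Applications in 1-Spectral Clustering and Sparse PCA. In *Advances in Neural Information Processing Systems*, pages 847–855, 2010.

[10] S. M. Johnson. A New Upper Bound for Error-Correcting Codes. *IRE Transactions on Information Theory*, 8(3):203–207, 1962.

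[11] S. Kopparty and I. Tamo. Algebraic Expander Codes. arXiv:2603.24788, 2026.

[12] S. Mao. Abelian Cayley High-Dimensional Expanders with Polylogarithmic Degree. arXiv:2609.08937, 2026.

[13] M. Morgenstern. Existence and Explicit Constructions of q+1 Regular Ramanujan Graphs for Every Prime Power q. *Journal of Combinatorial Theory, Series B*, 62(1):44–62, 1994.

[14] M. S. Narasimhan and S. Ramanan. Geometry of Hecke Cycles I. In *C. P. Ramanujam: A Tribute*, pages 291–345. Springer, 1978.

[15] J.-C. Picard. Maximal Closure of a Graph and Applications to Combinatorial Problems. *Management Science*, 22(11):1268–1272, 1976.

[16] A. Szlam and X. Bresson. Total Variation and Cheeger Cuts. In *International Conference on Machine Learning*, pages 1039–1046, 2010.

[17] R. M. Tanner. A Recursive Approach to Low Complexity Codes. *IEEE Transactions on Information Theory*, 27(5):533–547, 1981.
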